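# A SHORT PROOF OF PFANZAGL'S THEOREM ON RATES AND LIMIT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that estimators converge uniformly, at a regularly varying rate of index $\alpha\in(0,1/2]$, to limit distributions with mean 0. Under uniform moment conditions on the limits, Pfanzagl (1999) proved that the rate can be improved if $\alpha<1/2$, and that normal limits are attainable at the same rate if $\alpha=1/2$. We obtain his entire theorem from one expansion of the exponential function. A separate argument shows that, for improving a rate with $\alpha<1/2$, tightness of the limits can replace the conditions on means and moments.

*Key words and phrases*: Estimation, rates of convergence, uniform weak convergence, sample splitting.

## 1. Introduction

Consider $n$ independent observations from an unknown member $P$ of a family $\mathfrak P$ of probability measures on $(X,\mathcal A)$. A real functional $\kappa(P)$ is estimated by a measurable map $\kappa^{(n)}:X^n\to\mathbb R$. Suppose that $c_n(\kappa^{(n)}-\kappa(P))$ has a limit distribution $Q_P$, where $c_n=n^\alpha L(n)$ with $\alpha\in(0,1/2]$ and $L$ slowly varying.

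Pfanzagl ((1999), Theorem 2.1) found that uniformity of this convergence has strong consequences when the $Q_P$ have mean 0 and satisfy uniform moment conditions. For $\alpha<1/2$ the rate cannot be optimal. For $\alpha=1/2$ the normal distribution with the variance of $Q_P$ is attainable too.

His proof, the only one known to us, averages the estimator over disjoint blocks and then applies two different limit theorems. One is a uniform central limit theorem (his Lemma 6.1), deduced from a Berry–Esseen type inequality (Petrov (1995), Theorem 5.6). The other is a uniform Marcinkiewicz–Zygmund law (his Lemma 6.2), which needs a diagonal choice of truncation levels and separate estimates for the truncated mean, the discarded terms and the variance.

Later work offers general results of these two kinds: see Bengs and Holzmann ((2019), Theorem 7.4) and Waudby-Smith *et al.* ((2024), Theorem 1). Quoting such results would only move the work elsewhere. Banerjee *et al.* ((2016), Theorem 3.1) prove asymptotic normality of the block average for fixed $P$, under conditions on the bias and the squared errors of the estimators themselves. Such conditions are not available here.

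We keep Pfanzagl's block average and his use of the convolution inequality (2.1) below. The rest is simplified in three ways.

(a) Both limit lemmas disappear. The single identity (4.4) gives the normal limit and the degenerate limit together, with no Berry–Esseen inequality and no truncated sums.

(b) The number of blocks is the minimizer of an explicit error. This replaces the construction from two threshold sequences and a remainder term.

(c) One formula for the new rate covers all cases. It equals $c_n$ exactly whenever the theorem requires this, so no change of normalization is needed at the end.

The expansion in (a) is of the kind used in the classical Fourier proofs of limit theorems (see Durrett (2010), Chapter 3). Beyond elementary integration theory we quote only two textbook facts. *Lévy's continuity theorem*: pointwise convergence of characteristic functions to that of a probability measure implies weak convergence to this measure. *Pólya's theorem*: weak convergence to a continuous distribution function implies uniform convergence of the distribution functions.

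Section 2 states the theorem. Section 3 gives a supplement for $\alpha<1/2$, on which the proof of the theorem does not depend. The proofs are in Section 4.

## 2. The main result

We write $P\circ h$ for the distribution of $h$ under $P$, and $\Rightarrow$ for weak convergence. The symbol $N_{(0,0)}$ denotes the unit mass at 0. The Kolmogorov distance is
$$D(Q,Q'):=\sup_{u\in\mathbb R}|Q(-\infty,u]-Q'(-\infty,u]|,$$
and for random variables $D(Y,V)$ means the distance between their distributions. It is unchanged if both variables are multiplied by the same nonzero constant. For sums with independent summands,
$$D\Big(\sum_{j=1}^mY_j,\sum_{j=1}^mV_j\Big)\le\sum_{j=1}^mD(Y_j,V_j).\tag{2.1}$$
To see this, exchange one summand at a time and condition on the others.

A function $L:(0,\infty)\to(0,\infty)$ is *slowly varying* if it is measurable and $L(\lambda x)/L(x)\to1$ as $x\to\infty$, for every $\lambda>0$. We call $|u|^r$ *uniformly integrable* on $\{Q_P:P\in\mathfrak P\}$ if
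$$\lim_{K\to\infty}\sup_{P\in\mathfrak P}\int_{|u|>K}|u|^r\,Q_P(du)=0.$$
Throughout, $\mathfrak P\supset\mathfrak P_1\supset\mathfrak P_2\supset\cdots$ are nonempty families.

**THEOREM 2.1** (Pfanzagl (1999)). *Let the estimators $\kappa^{(n)}$ and the distributions $Q_P$, $P\in\mathfrak P$, satisfy*
$$\delta_n:=\sup_{P\in\mathfrak P_n}D\big(P^n\circ c_n(\kappa^{(n)}-\kappa(P)),\,Q_P\big)\to0,\tag{2.2}$$
*where*
$$c_n=n^\alpha L(n),\qquad \alpha\in(0,1/2],\qquad L\text{ slowly varying}.\tag{2.3}$$
*Let every $Q_P$ have mean 0.*

(i) *Suppose that $\alpha<1/2$ and that $|u|^{1/(1-\alpha)}$ is uniformly integrable on $\{Q_P:P\in\mathfrak P\}$. Then some estimator sequence $\hat\kappa^{(n)}$ satisfies*
$$\lim_{n\to\infty}\inf_{P\in\mathfrak P_n}P^n\{c_n|\hat\kappa^{(n)}-\kappa(P)|<u\}=1\quad\text{for every }u>0.\tag{2.4}$$
*In particular, it attains a rate faster than $c_n$.*

(ii) *Suppose that $u^2$ is uniformly integrable on $\{Q_P:P\in\mathfrak P\}$ and that $\sigma^2(P):=\int u^2Q_P(du)$ has a positive infimum on $\mathfrak P$. Then some estimator sequence $\hat\kappa^{(n)}$ and some rate $\hat c_n$ satisfy*
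$$\lim_{n\to\infty}\sup_{P\in\mathfrak P_n}D\big(P^n\circ\hat c_n(\hat\kappa^{(n)}-\kappa(P)),\,N_{(0,\sigma^2(P))}\big)=0,\tag{2.5}$$
*where $\hat c_n=c_n$ for $\alpha=1/2$, and $\hat c_n/c_n\to\infty$ for $\alpha<1/2$.*

*Remark* 2.1. The $Q_P$ may have atoms, and the estimators $\kappa^{(n)}$ need not have any moments.

## 3. The case $\alpha\in(0,1/2)$

The conditions on means and moments in Theorem 2.1 (i) come from the use of an average. With another estimator, much less is needed.

**PROPOSITION 3.1.** *Assume* (2.2) *and* (2.3) *with $\alpha<1/2$. Assume also that, for some $M>0$,*
$$\eta:=\inf_{P\in\mathfrak P}Q_P[-M,M]>0.\tag{3.1}$$
*Then some estimator sequence satisfies* (2.4).

Every tight family fulfills (3.1), and uniform integrability implies tightness. So the proposition contains Theorem 2.1 (i).

Relation (2.4) prevents $c_n$ from being a rate bound in the sense of Pfanzagl ((1999), Definition 5.2). Hence no tight family of limit distributions is uniformly attained at a rate bound of the form (2.3) with $\alpha<1/2$. Pfanzagl ((1999), Section 1) announces an impossibility result of this type under additional assumptions on the nature of the rate bound. We know that work (Pfanzagl (2000)) through this announcement only. Proposition 3.1 makes no such assumptions.

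The proof combines the estimators for two sample sizes so that the limiting error is a difference of two independent copies, and then takes a median over blocks. Each ingredient has a precedent. The linear combination is of the kind used for bias reduction by Schucany *et al.* (1971). Medians of block estimators go back to Nemirovsky and Yudin (1983); see Minsker and Strawn ((2017), Theorem 1) for asymptotically normal blocks. That the median is accurate for errors with a nonnegative characteristic function is exploited by Minton and Price (2014) and Gupta *et al.* ((2023), Appendix H).

## 4. Lemmas and proofs

Unless stated otherwise, limits are taken as $n\to\infty$.

**PROOF OF THEOREM 2.1.** *Step 1: The estimator.* For integers $1\le m\le\sqrt n$ let
$$e_n(m):=\frac1m+m\,\delta_{\lfloor n/m\rfloor}+\Big|\frac{c_n}{m^\alpha c_{\lfloor n/m\rfloor}}-1\Big|.$$
For fixed $m$ we have $e_n(m)\to1/m$, by (2.2) and the regular variation of $c_n$ (Lemma 4.1). Hence $\min_m e_n(m)\to0$. Let $m=m_n$ be a minimizer, and put $k=k_n:=\lfloor n/m\rfloor\ge\lfloor\sqrt n\rfloor$. Then
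$$m\to\infty,\qquad m\delta_k\to0,\qquad \frac{c_n}{m^\alpha c_k}\to1.\tag{4.1}$$

Put $(r,\theta):=(1/(1-\alpha),0)$ in case (i), and $(r,\theta):=(2,1)$ in case (ii). Let $\kappa_1,\dots,\kappa_m$ be the values of $\kappa^{(k)}$ on $m$ disjoint blocks of $k$ observations, and define
$$\hat\kappa^{(n)}:=\frac1m\sum_{j=1}^m\kappa_j,\qquad \hat c_n:=m^{1-1/r-\alpha}\,c_n.$$
The exponent is 0 in case (i) and $1/2-\alpha$ in case (ii), so $\hat c_n$ is related to $c_n$ as required.

*Step 2: Passing to $Q_P$.* Take an arbitrary sequence $P=P_n\in\mathfrak P_n$. Put $s:=1$ in case (i), and $s:=\sigma(P)$ in case (ii). It suffices to prove that, under $P^n$,
$$T_n:=\hat c_n(\hat\kappa^{(n)}-\kappa(P))/s\ \Rightarrow\ N_{(0,\theta)}.\tag{4.2}$$
Indeed, for $\theta=0$ this says that $T_n\to0$ in probability. For $\theta=1$, Pólya's theorem turns it into convergence in the distance $D$, which is invariant under multiplication by $s$. As the sequence $P_n$ is arbitrary, (2.4) and (2.5) follow.

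We have $T_n=a\sum_{j=1}^mY_j$, with the independent variables $Y_j:=c_k(\kappa_j-\kappa(P))/s$ and
$$a:=\frac{\hat c_n}{mc_k}=m^{-1/r}\frac{c_n}{m^\alpha c_k}.$$
By (4.1), $ma^r\to1$ and $a\to0$. Let $V,V_1,\dots,V_m$ be independent and identically distributed, with $sV$ distributed as $Q_P$, and put $S_n:=a\sum_{j=1}^mV_j$. Since $P\in\mathfrak P_n\subset\mathfrak P_k$, (2.1) gives
$$D(T_n,S_n)\le m\delta_k\to0.\tag{4.3}$$
It remains to show that $S_n\Rightarrow N_{(0,\theta)}$.

*Step 3: The expansion.* Define $g$ by $g(0):=0$ and
$$e^{ix}=1+ix-\theta x^2/2+|x|^rg(x).\tag{4.4}$$
In case (i) we have $1<r<2$ and $|g(x)|\le\min(|x|^{2-r},2|x|^{1-r})$. In case (ii) we have $|g(x)|\le\min(|x|,1)$. So in both cases $|g|\le2$, and $g(x)\to0$ as $x\to0$.

Fix $t\in\mathbb R$. For every $K>0$,
$$E\big[|V|^r|g(taV)|\big]\le 2E\big[|V|^r1_{\{|V|>K\}}\big]+K^r\sup_{|x|\le|t|aK}|g(x)|.$$
For large $K$ the first term on the right is small uniformly in $n$, by uniform integrability and because $s$ is bounded away from 0. For fixed $K$ the second term tends to 0. Hence the left side tends to 0.

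Now put $x=taV$ in (4.4) and take expectations. Using $EV=0$, and $EV^2=1$ in case (ii), we obtain
$$Ee^{itS_n}=\Big(1+a^r\big(-\theta t^2/2+o(1)\big)\Big)^m\to e^{-\theta t^2/2},$$
since $ma^r\to1$ and $m\to\infty$. Lévy's continuity theorem gives $S_n\Rightarrow N_{(0,\theta)}$, which proves (4.2).

The last sentence of (i) is a restatement of (2.4). Let $u_n$ be $1/n$ plus the infimum of all $u>0$ with $\sup_{P\in\mathfrak P_n}P^n\{c_n|\hat\kappa^{(n)}-\kappa(P)|\ge u\}\le u$. This inequality then holds at $u=u_n$, and $u_n\to0$ by (2.4). So the rate $c_n/u_n$ is attained. □

*Remark* 4.1. The same proof applies if (2.2) is assumed only for the Lévy distance. This distance also satisfies (2.1), and it does not increase when both variables are multiplied by a constant in $(0,1]$. Since $a/s\to0$, (4.3) holds for it when $n$ is large, and this is all that (4.2) needs.

The property of $c_n$ used in Step 1 is a standard case of the uniform convergence theorem for slowly varying functions (Bingham *et al.* (1987), Theorem 1.2.1), which the original proof quotes. For completeness we give the usual measure-theoretic argument in probabilistic form.

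**LEMMA 4.1.** *Under* (2.3), *if $l_n\in\mathbb N$ and $l_n/n\to\lambda\in(0,\infty)$, then $c_{l_n}/c_n\to\lambda^\alpha$.*

**PROOF.** Let $\xi$ be uniformly distributed on $[1,2]$. Then $L(\xi n)/L(n)\to1$ in probability. The functions $x\mapsto L(xl_n)/L(l_n)$ tend to 1 pointwise, hence in Lebesgue measure on bounded intervals. The variables $\xi n/l_n$ lie in a fixed bounded interval and have uniformly bounded densities. Substituting them for $x$ shows that $L(\xi n)/L(l_n)\to1$ in probability. The quotient of these two random ratios is the number $L(l_n)/L(n)$, which therefore tends to 1. □

**PROOF OF PROPOSITION 3.1.** For $k\ge3$ let $l:=\lfloor k/3\rfloor$ and $d_k:=c_{2l}-c_l$. By Lemma 4.1, $d_k/c_k\to(2^\alpha-1)/3^\alpha>0$ as $k\to\infty$. For large $k$ we may therefore define
$$\tilde\kappa^{(k)}:=\frac{c_{2l}\,\kappa^{(2l)}(x_1,\dots,x_{2l})-c_l\,\kappa^{(l)}(x_{2l+1},\dots,x_{3l})}{d_k}.$$
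Then $d_k(\tilde\kappa^{(k)}-\kappa(P))$ is the difference of two independent standardized errors. Let $W:=U-U'$, where $U$ and $U'$ are independent with distribution $Q_P$. By (2.1),
$$D\big(d_k(\tilde\kappa^{(k)}-\kappa(P)),W\big)\le\tilde\delta_k:=\delta_{2l}+\delta_l\qquad\text{for }P\in\mathfrak P_k.\tag{4.5}$$
For the finitely many remaining $k$, put $\tilde\kappa^{(k)}:=0$ and $\tilde\delta_k:=1$.

Given $t\in(0,1]$, partition $[-M,M]$ into at most $(2M+1)/t$ intervals $I$ of length at most $t$. By the Cauchy–Schwarz inequality,
$$\Pr\{|W|\le t\}\ge\sum_IQ_P(I)^2\ge4bt,\qquad b:=\frac{\eta^2}{4(2M+1)}.$$
Since $W$ is symmetric,
$$\Pr\{W>t\}=\Pr\{W<-t\}\le1/2-2bt.\tag{4.6}$$

Choose $m$ and $k$ as in Step 1, with $\tilde\delta$ in place of $\delta$. Let $\hat\kappa^{(n)}$ be the $\lceil m/2\rceil$-th smallest of the values of $\tilde\kappa^{(k)}$ on $m$ disjoint blocks. Fix $\gamma\in(\alpha,1/2)$ and put $t:=m^{-\gamma}$. As $m\tilde\delta_k\to0$, we have $\tilde\delta_k\le bt$ for large $n$.

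For such $n$ and every $P\in\mathfrak P_n$, (4.5) and (4.6) show that each block value exceeds $\kappa(P)+t/d_k$ with probability at most $1/2-bt$. If $\hat\kappa^{(n)}$ exceeds this level, then at least $m/2$ block values do. By Chebyshev's inequality this has probability at most $(m/4)/(mbt)^2$. The same bound holds below $\kappa(P)-t/d_k$. Hence
$$\sup_{P\in\mathfrak P_n}P^n\{|\hat\kappa^{(n)}-\kappa(P)|>t/d_k\}\le\frac{m^{2\gamma-1}}{2b^2}\to0.$$
Finally, by (4.1) and $k\to\infty$,
$$\frac{c_nt}{d_k}=m^{\alpha-\gamma}\cdot\frac{c_n}{m^\alpha c_k}\cdot\frac{c_k}{d_k}\to0.$$
Together these two relations give (2.4). □
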